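\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\bD}{\mathbf D}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[One Jump and an Unknown Generator]{One Jump and an Unknown Generator: The Minimax Rate $1/\log n$ for Covariations of Stochastic Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

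\begin{abstract}
We determine how well the continuous quadratic covariation of the semimartingale driving a stochastic evolution equation can be estimated from functional data at frequency $n$ on $[0,1]$ if the generator is unknown. We admit all strongly continuous semigroups bounded by a given $L>1$ on $[0,1]$, bounded coefficients, jumps of activity index $r<2$, and volatilities on which the semigroup acts H\"older continuously. Under these conditions truncated semigroup-adjusted covariations, which use the generator, converge at a polynomial rate. Without the generator, we show that the minimax rate in Hilbert--Schmidt norm is exactly $1/\log n$. The lower bound needs only one spatially rough jump, spatially smooth Brownian noise, and a generator that is similar to $\partial_x$ through an operator arbitrarily close to the identity. We also show that $d$ principal components of the driver can be learned with uniformly vanishing excess risk over this class if and only if $d=o((\log n)^2)$.
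\end{abstract}

\maketitle

\section{Introduction}

We establish the limits of jump-robust covariation estimation for a stochastic evolution equation
\begin{equation}\label{eq:see}
df_t=\mathcal Af_t\,dt+dX_t,\qquad t\in[0,1],
\end{equation}
whose generator is not available to the statistician. The operator $\mathcal A$ generates a strongly continuous semigroup $\cS$ on a Hilbert space $H$, and $X=X^C+X^J$ is an It\^o semimartingale with continuous part $X^C$ and jump part $X^J$. The data and the target are
\begin{equation}\label{eq:data}
f_{t_0},\dots,f_{t_n}\quad(t_i:=i\Delta_n,\ \Delta_n:=1/n)
\qquad\text{and}\qquad \cQ:=[X^C,X^C]_1 .
\end{equation}

Building on the continuous theory of \cite{BSV22,BSV24}, Schroers \cite{S} estimates $\cQ$ by
\begin{equation}\label{eq:sarcv}
\sum_{i=1}^n(\tilde\Delta_i^nf)^{\otimes2}\,\ind_{\|\tilde\Delta_i^nf\|\le\Delta_n^w},
\qquad \tilde\Delta_i^nf:=f_{t_i}-\cS(\Delta_n)f_{t_{i-1}},\quad w\in(0,1/2).
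\end{equation}
By \cite[Theorem 3.7]{S}, the Hilbert--Schmidt error is $\mathcal O_p(\Delta_n^{\min(\gamma,\rho)})$ for every $\rho<(2-r)w$. Here $\gamma\le1/2$ measures the spatial regularity of the volatility and $r<2$ the jump activity. Nothing is assumed about the shape of the jumps, as befits a model for outliers. The estimator does require $\mathcal A$. This requirement is lifted in \cite[Corollary 3.14]{S} for strong solutions, and it is natural to ask whether a better estimator could lift it in general.

We prove that this is possible only at the expense of every polynomial rate. Let $\mathfrak M$ be the class of models that satisfy uniform versions of the assumptions of \cite[Theorem 3.7]{S} and whose semigroup is bounded on $[0,1]$ by a fixed $L>1$ (see Assumption \ref{as:main}). Our main result is
\begin{equation}\label{eq:main}
\inf_{\hat\cQ_n}\ \sup_{\mathfrak M}\ \E\|\hat\cQ_n-\cQ\|_{\HS}\asymp\frac1{\log n}.
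\end{equation}
It is complemented in three ways.
\begin{itemize}
\item[(i)] The lower bound already holds on a small family with at most one jump, deterministic and spatially smooth volatility, and $\mathcal A=V\partial_xV^{-1}$ on $L^2(\mathbb R_+)$, where $\|V-I\|_{\op}$ is as small as we please. On this family the rate $\Delta_n^{1/2}$ is attainable if $V$ is known, and also if the jump is absent.
\item[(ii)] The slow rate is not caused by the uniformity in \eqref{eq:main}. Given any sequence of estimators and any rate that is $o(1/\log n)$, there is one fixed model of the family on which the estimators fail to have that rate.
\item[(iii)] Suppose that the jumps have finite variation and that the initial curve and all coefficients have regularity $\beta\in(0,1/2)$. Then the minimax rate is $\Delta_n^\beta$, and again a single jump forces the lower bound.
\end{itemize}

The principal application in \cite{S} is dimension reduction by the eigenfunctions of $\cQ$. We show that, uniformly over $\mathfrak M$, an asymptotically optimal set of $d$ factors can be found if and only if $d=o((\log n)^2)$.

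Behind the lower bounds is an exact identity. The shift semigroup never smooths a rough jump, so the jump keeps producing oscillations on all time scales. A small change of the generator turns these oscillations into a copy, at the sampling times, of a stochastic convolution with about $(\log n)^2$ Brownian factors. For the upper bound we show that no admissible semigroup can do more. The influence of the past satisfies a square function estimate across dyadic time scales, and averaging over a number of scales of order $\log n$ dilutes it.

The closest results for unknown generators are positive ones that need additional structure. Benth, Schroers and Veraart \cite[Section 3.4]{BSV24} give regularity conditions under which the adjustment in \eqref{eq:sarcv} can be omitted for continuous drivers. Their counterexamples concern the unadjusted realized covariation, whereas our lower bounds cover all estimators. Petersson and Schroers \cite{PS} obtain consistency, rates and a central limit theorem for unknown self-adjoint parabolic generators and Wiener noise. Kloster and Benth \cite{KB} estimate a one-step transition matrix by regression, for finitely many local averages observed over a long time span. For jumps in finite dimensions, where the generator is only a drift, the minimax bounds of Jacod and Rei{\ss} \cite{JR} are polynomial up to logarithmic factors. To our knowledge neither inequality in \eqref{eq:main} was known.

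Several of our tools have precedents. Random nuisance parameters that imitate noise are used for variance estimation in \cite{WBCL}, and our imitation rests on the L\'evy--Ciesielski expansion. The passage to one fixed model follows the method of individual lower bounds \cite[Chapter 3]{GKKW}. The estimator combines pre-averaging \cite{JLMPV} with a control of the correlation between residuals and regressors, as in the Dantzig selector \cite{CT}. The use of a time delay to handle semigroups that are merely bounded is familiar from functional calculus \cite{Z}.

Section \ref{sec:setting} introduces the model classes. Section \ref{sec:theory} presents the identity just described, the lower bounds, the estimator and the case of regular jumps. Dimension reduction is the subject of Section \ref{sec:appl}. All proofs are deferred to the appendices.

\section{Stochastic Evolution Equations with an Unknown Generator}\label{sec:setting}

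We work in the real Hilbert space $H=L^2(\mathbb R_+)$; the upper bounds hold verbatim in any separable Hilbert space. We write $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and put $h\otimes g:=\langle h,\cdot\rangle g$ and $h^{\otimes2}:=h\otimes h$. An estimator is a measurable function of the data in \eqref{eq:data}.

\subsection{The Model Class}
As in \cite{S}, the driver is defined on a filtered probability space $(\Omega,\cF,(\cF_t),\Prob)$ by
\[
X_t=\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\int_{H\setminus\{0\}}\xi_s(z)\,(N-\nu)(dz,ds).
\]
Here $W$ is a cylindrical Wiener process, $N$ is a Poisson random measure with compensator $\nu(dz,ds)=F(dz)\,ds$, and the coefficients are predictable. We observe the mild solution
\[
f_t=\cS(t)f_0+\int_0^t\cS(t-s)\,dX_s
\]
of \eqref{eq:see}, where $f_0$ is $\cF_0$-measurable. With $\Sigma_s:=\sigma_s\sigma_s^*$ we have $\cQ=\int_0^1\Sigma_s\,ds$. Fix $L>1$, $\gamma\in(0,1/2]$ and $r\in[1,2)$.

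\begin{assumption}[$L,\gamma,r$]\label{as:main}
We have $\E\|f_0\|^2\le L^2$. Almost surely, for all $s,t\in[0,1]$ and all $z$,
\begin{itemize}
\item[(i)] $\|\cS(t)\|_{\op}\le L$;
\item[(ii)] each of $\|\alpha_s\|$, $\|\sigma_s\|_{\HS}$, $\|\xi_s(z)\|$ and $\int\|\xi_s\|^r\,dF$ is at most $L$;
\item[(iii)] $\|(\cS(t)-I)\Sigma_s\|_{\HS}\le Lt^\gamma$.
\end{itemize}
\end{assumption}

We denote the class of these models by $\mathfrak M=\mathfrak M(L,\gamma,r)$. Conditions (ii) and (iii) are uniform counterparts of \cite[Assumptions 3.2 and 3.4]{S}. As the jumps are bounded, $r\ge1$ is no restriction. No regularity in time is imposed on $\sigma$.

\subsection{Transport Equations with One Jump}
All lower bounds use the following family.

\begin{example}[One-jump models]\label{ex:one}
Let $\cS_0(t)h=h(\cdot+t)$ be the left shift, which is generated by $\partial_x$. Let $H_1$ be the subspace of functions supported in $\bigcup_{l\ge0}[8l+4,8l+8]$. Fix $\phi\in C_c^\infty((0,2))$ with $\|\phi\|=1$ and put $\phi_l:=\phi(\cdot-8l-6)$ for $l\ge0$. For $t\le2$, the function $\cS_0(t)\phi_l$ is supported in $[8l+4,8l+8]$.

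A one-jump model is a triple $(K,\sigma,\chi)$. The operator $K$ is bounded, vanishes on $H_1$ and has its range in $H_1$. The operator $\sigma=\sum_ls_l\phi_l^{\otimes2}$ is Hilbert--Schmidt, and $\chi\in H$. Since $K^2=0$, the operator $I+K$ has inverse $I-K$. We take the semigroup
\[
\cS_K(t):=(I+K)\cS_0(t)(I-K).
\]
Let $\tau$ be the first arrival time of a Poisson process of intensity $6$, independent of $W$. We set $f_0=0$ and
\[
X_t=\int_0^t\ind_{s\ge1/2}\,\sigma\,dW_s+\ind_{\tau\le t\wedge1/2}\,(I+K)\cS_0(\tau)\chi .
\]
This corresponds to a point mass $F$ of size $6$, to $\xi_s=\ind_{s\le\tau\wedge1/2}(I+K)\cS_0(s)\chi$ and to $\alpha_s=6\xi_s$. Because $\cS_K(t)\sigma=\cS_0(t)\sigma$ for $t\le2$, we obtain
\begin{equation}\label{eq:onejump}
f_t=\ind_{\tau\le t\wedge1/2}\,(I+K)\cS_0(t)\chi+\int_0^t\cS_0(t-s)\ind_{s\ge1/2}\,\sigma\,dW_s,
\qquad \cQ=\frac{\sigma^2}2 .
\end{equation}

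For $\epsilon\in(0,1]$, let $\mathfrak J(\epsilon)$ be the set of one-jump models in which $\|K\|_{\op}$, $\|\sigma\|_{\HS}$ and $\|\chi\|$ are at most $\epsilon$. For $t\le1$ these models satisfy
\[
\|\cS_K(t)\|_{\op}\le(1+\epsilon)^2,\qquad\|\xi_s\|\le2\epsilon,\qquad
\|(\cS_K(t)-I)\sigma\|_{\HS}\le\epsilon\|\phi'\|\,t .
\]
Hence $\mathfrak J(\epsilon)\subset\mathfrak M(L,\gamma,r)$ for all $\gamma$ and $r$, once $\epsilon$ is small in terms of $L$.
\end{example}

\begin{remark}
Either difficulty on its own is harmless in Example \ref{ex:one}. If $K$ is known, the adjusted increments after time $1/2$ are independent centred Gaussian variables with covariance $\Delta_n\sigma^2+\mathcal O(\Delta_n^2)$. The sum of their tensor squares then has risk $\mathcal O(\Delta_n^{1/2})$, uniformly on $\mathfrak J(1)$. If $\chi=0$, the process \eqref{eq:onejump} does not depend on $K$, and the same estimator may be computed with $K=0$.
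\end{remark}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Imitation of Brownian Noise by a Rough Curve}
For $n\ge2$ put $J_n:=\lceil\log_2n\rceil$, $b:=2^{J_n}/n\in[1,2)$ and $\delta_j:=b2^{-j}$, so that $\delta_{J_n}=\Delta_n$. Given square-summable weights $w_j\ge0$, we consider the curve
\begin{equation}\label{eq:chi}
\chi:=\sum_{j\ge0}w_j\chi_j,\qquad \chi_j:=\delta_j^{-1/2}\,\ind_{[8j+2,\,8j+2+\delta_j]}.
\end{equation}
It has one spike for each dyadic scale, and $\|\chi\|^2=\sum_jw_j^2$.

\begin{proposition}\label{prop:imitation}
Assume that $w_j>0$ for $j\le J_n$. Let $\Pi$ be the orthogonal projection onto the span of $d$ of the functions $\phi_l$, and let $\sigma=(\theta/d)^{1/2}\Pi$ with $\theta>0$. For a measurable function $\iota:[0,2]\to[0,1]$ put
\[
Z_t:=\int_0^t\cS_0(t-u)\iota(u)\sigma\,dW_u .
\]
There is a random finite-rank operator $K$, a measurable function of $\Pi W$, that vanishes on $H_1$, has its range in the span of $\{Z_t:t\le2\}\subset H_1$, and satisfies
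\begin{equation}\label{eq:imitation}
K\cS_0(t_i)\chi=Z_{t_i},\qquad i=0,\dots,n.
\end{equation}
Moreover, with a constant $C_0$ that depends only on $\phi$,
\begin{equation}\label{eq:Knorm}
\E\|K\|_{\op}^2\le C_0\,\theta\sum_{j=0}^{J_n}\frac1{w_j^2}\Big(2^{-j}+\frac1d\Big).
\end{equation}
\end{proposition}

Since $K\chi=Z_0=0$, identity \eqref{eq:imitation} reads $\cS_K(t_i)\chi=\cS_0(t_i)\chi+Z_{t_i}$. The sampled solution of a stochastic transport equation is therefore the sampled solution of a noise-free equation whose generator is similar to $\partial_x$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1]$ there is $c>0$ such that, for all $n\ge2$ and every estimator $\hat\cQ_n$,
\[
\sup_{\mathfrak J(\epsilon)}\Prob\Big[\|\hat\cQ_n-\cQ\|_{\HS}\ge\frac c{\log n}\Big]\ge\frac25 .
\]
\end{theorem}

The rates in \cite{S} are stated for each fixed model. The next result shows that $1/\log n$ cannot be improved in that weaker sense either.

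\begin{theorem}\label{thm:fixed}
Let $\epsilon\in(0,1]$ and $0<\eta_n\to0$. For every sequence of estimators $(\hat\cQ_n)$ there is a model in $\mathfrak J(\epsilon)$, not depending on $n$, for which
\[
\limsup_{n\to\infty}\Prob\Big[\|\hat\cQ_n-\cQ\|_{\HS}\ge\frac{\eta_n}{\log n}\Big]\ge\frac25 .
\]
\end{theorem}

Applying this with $\sqrt{\eta_n}$ in place of $\eta_n$, we see that no sequence of estimators has error $\mathcal O_p(\eta_n/\log n)$ on every model of $\mathfrak J(\epsilon)$.

\begin{remark}[Origin of the rate]
A jump of bounded size can afford $w_j^2\asymp1/\log n$ on each scale. The terms of \eqref{eq:Knorm} that involve $d$ then add up to about $\theta(\log n)^2/d$. Noise with a total variance of order one can thus be imitated as soon as it is spread over $d\asymp(\log n)^2$ directions. Its covariance has Hilbert--Schmidt norm of order $d^{-1/2}\asymp1/\log n$.
\end{remark}

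\begin{remark}[Scope]
The jump may also have occurred before the first observation. With $\iota\equiv1$ and $\tau=0$, the proofs of both theorems apply to equations with $f_0=\chi$ that are driven by the Wiener process $\sigma W$. On the other hand, the semigroups $\cS_K$ need not be contractive. We make no claim of optimality for $L=1$, or for generators known up to finitely many parameters.
\end{remark}

\subsection{A Rate-Optimal Estimator}\label{sec:estimator}
For a polynomial $\pi(\zeta)=\sum_l\pi_l\zeta^l$ and a sequence $x=(x_k)$ in $H$, write $\pi[x]_k:=\sum_l\pi_lx_{k+l}$. We apply the Haar filters
\[
\psi_j(\zeta):=2^{-j}\big(1-\zeta^{2^j}\big)\sum_{l=0}^{2^j-1}\zeta^l
\]
to the sequence $f=(f_{t_k})$. Choose an integer $J\ge1$ such that the delay $\ell:=2^J$ satisfies $3\ell\le n$. The regressors and responses are
\[
z_{jk}:=\psi_j[f]_k,\qquad y_{jk}:=\psi_j^2[f]_{k+\ell},\qquad0\le j<J,\quad0\le k\le n-3\ell .
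\]
Sums over $j$ and $k$ refer to these ranges unless stated otherwise. Let $g_{jl}$ be the sum of the coefficients of $\psi_j^2$ of degree at least $l$, and put $\kappa_j:=\sum_{l\ge1}g_{jl}^2$.

A \emph{decomposition} $\bD=(\Theta,u,v)$ of the data consists of bounded operators $\Theta_j$ and vectors $u_{jk},v_{jk}\in H$ with
\[
y_{jk}=\Theta_jz_{jk}+u_{jk}+v_{jk}.
\]
The three terms stand for the propagated past, the Brownian innovation, and a remainder that contains the jumps. Each decomposition proposes the covariation
\[
\Gamma(\bD):=\frac1J\sum_j\frac1{\kappa_j}\sum_ku_{jk}^{\otimes2}.
\]
To select one, fix $a\in(0,1/2)$, let $1/p:=1/2+a$ and $1/q:=1/2-a$, and set
\begin{gather*}
M_j:=\frac1{\kappa_j}\sum_ku_{jk}\otimes z_{jk},\\
|u|_q:=\Big(\sum_{j,k}\|u_{jk}\|^q\Big)^{1/q},\qquad
[v]_p:=\sup_{\|h\|\le1}\Big(\sum_{j,k}|\langle v_{jk},h\rangle|^p\Big)^{1/p}.
\end{gather*}
For weights $A,B\ge1$ we define the convex cost
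\begin{equation}\label{eq:cost}
\Lambda(\bD):=\Big\|\sum_j\Theta_j\Theta_j^*\Big\|_{\op}+A^2\sum_j\|M_j\|_{\HS}^2+A^2B\,|u|_q^2+B^{-1}[v]_p^2 .
\end{equation}
Our estimator is
\begin{equation}\label{eq:estimator}
\hat\cQ_n:=\Gamma(\hat\bD),\qquad\text{where}\quad\Lambda(\hat\bD)\le\inf_{\bD}\Lambda(\bD)+1 .
\end{equation}
Lemma \ref{lem:measurable} provides a measurable choice of $\hat\bD$.

\begin{theorem}\label{thm:upper}
Choose
\[
a=\min\Big(\frac\gamma2,\ \frac1r-\frac12\Big),\qquad J=\Big\lfloor\frac a4\log_2n\Big\rfloor,\qquad A=1,\qquad B=n^a .
\]
There is $C=C(L,\gamma,r)$ such that, for all $n\ge2^{4/a}$, the estimator \eqref{eq:estimator} satisfies
\[
\sup_{\mathfrak M(L,\gamma,r)}\E\|\hat\cQ_n-\cQ\|_{\HS}\le\frac C{\log n}.
\]
\end{theorem}

The estimator uses neither the semigroup nor $L$. Together, Theorems \ref{thm:lower} and \ref{thm:upper} prove \eqref{eq:main}. The indices $\gamma$ and $r$, which govern the rate of \eqref{eq:sarcv}, affect only the constant.

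\subsection{Rates when the Jumps are Regular}
Polynomial rates return if all inputs of the equation are spatially regular. Let $\beta\in(0,1/2)$.

\begin{assumption}[$L,\beta$]\label{as:beta}
Assumption \ref{as:main}$(L,\beta,1)$ holds. With $D_t:=\cS(t)-I$, almost surely and for all $s,t\in[0,1]$, each of
\[
\|D_tf_0\|,\qquad\|D_t\alpha_s\|,\qquad\|D_t\sigma_s\|_{\HS},\qquad\Big(\int\|D_t\xi_s\|^2\,dF\Big)^{1/2}
\]
is at most $Lt^\beta$.
\end{assumption}

Call this class $\mathfrak M_\beta(L)$. Let $\mathfrak J_\beta(\epsilon)$ consist of the models in $\mathfrak J(\epsilon)$ with $\|(\cS_0(t)-I)\chi\|\le\epsilon t^\beta$ for $t\le1$. In these models $\|D_t\xi_s\|\le2\epsilon t^\beta$, so $\mathfrak J_\beta(\epsilon)\subset\mathfrak M_\beta(L)$ for small $\epsilon$.

\begin{theorem}\label{thm:beta}
Let $\beta\in(0,1/2)$, $\epsilon\in(0,1]$ and $n\ge6$. There is $c=c(\epsilon,\beta)>0$ such that every estimator satisfies
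\[
\sup_{\mathfrak J_\beta(\epsilon)}\Prob\big[\|\hat\cQ_n-\cQ\|_{\HS}\ge c\Delta_n^\beta\big]\ge\frac25 .
\]
The estimator \eqref{eq:estimator} with $a=\beta$, $J=1$, $A=n^\beta$ and $B=1$ satisfies
\[
\sup_{\mathfrak M_\beta(L)}\E\|\hat\cQ_n-\cQ\|_{\HS}\le C(L,\beta)\,\Delta_n^\beta .
\]
\end{theorem}

\section{Application to Dynamically Consistent Dimension Reduction}\label{sec:appl}

The dimension reduction of \cite[Section 4.1]{S} replaces $X$ in \eqref{eq:see} by $PX$, where $P$ is an orthogonal projection of rank $d$. It is judged by the discarded variation $\tr((I-P)\cQ)$. If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $\cQ$, the excess over the best choice of $P$ is
\[
\mathcal E(P):=\sum_{i=1}^d\lambda_i-\tr(P\cQ).
\]

\begin{theorem}\label{thm:pca}
Let $(d_n)$ be a sequence of positive integers, and let $\hat P_n$ range over the estimators whose values are orthogonal projections of rank $d_n$. Then
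\[
\inf_{\hat P_n}\ \sup_{\mathfrak M(L,\gamma,r)}\E\,\mathcal E(\hat P_n)\longrightarrow0
\qquad\text{if and only if}\qquad\frac{d_n}{(\log n)^2}\longrightarrow0 .
\]
\end{theorem}

The proof shows that the failure beyond the threshold is severe. Suppose that $d_n/(\log n)^2$ is bounded away from zero. Then for each $\hat P_n$ there is a one-jump model in which $\cQ$ has rank exactly $d_n$ and a trace bounded away from zero, and in which $\hat P_n$ discards on average at least $40\%$ of that trace. If the generator is known, the rate $\Delta_n^{1/2}$ and inequality \eqref{eq:excess} below allow any $d_n=o(n)$ on the same family.

\appendix

\section{Proofs of the Main Results}

We use two standard facts. A $d\times k$ matrix $G$ of independent standard normal variables satisfies $\E\|G\|_{\op}^2\le C(d+k)$ with an absolute constant \cite[Section 4.4]{V}. For $s\ge1$, a Hilbert space-valued martingale $M$ with $M_0=0$ and scalar quadratic variation $[M]$ satisfies the Burkholder--Davis--Gundy (BDG) inequality $\E\|M_t\|^s\le C_s\E([M]_t^{s/2})$ \cite{MR}. The remaining tools are proved in Appendix \ref{app:aux}.

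\subsection{Proof of Proposition \ref{prop:imitation}}
Let $\mathcal T_j$ be the set of odd multiples of $\delta_j$ in $[0,b]$. It has at most $2^j$ elements, and $\mathcal T_0=\{b\}$. Define
\[
Z_{0,b}:=Z_b,\qquad Z_{j,s}:=Z_s-\tfrac12(Z_{s-\delta_j}+Z_{s+\delta_j})\quad(j\ge1,\ s\in\mathcal T_j).
\]
As $Z_0=0$, induction over the levels shows that
\begin{equation}\label{eq:schauder}
t\longmapsto\sum_{j=0}^{J_n}\sum_{s\in\mathcal T_j}\Big(1-\frac{|t-s|}{\delta_j}\Big)_+Z_{j,s}
\end{equation}
is the piecewise linear interpolant of $Z$ on the grid of mesh $\delta_{J_n}=\Delta_n$ in $[0,b]$.

For $t\le2$ the function $\cS_0(t)\chi_j$ is supported in $[8j,8j+4]$. The vectors $e_{j,s}:=\cS_0(s)\chi_j$, $s\in\mathcal T_j$, are therefore orthonormal and orthogonal to $H_1$. They satisfy
\[
\langle e_{j,s},\cS_0(t)\chi\rangle=w_j\Big(1-\frac{|t-s|}{\delta_j}\Big)_+ .
\]
We put
\[
K:=\sum_{j=0}^{J_n}\sum_{s\in\mathcal T_j}w_j^{-1}\,e_{j,s}\otimes Z_{j,s}.
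\]
Then $K\cS_0(t)\chi$ is the function \eqref{eq:schauder}, which proves \eqref{eq:imitation}. By orthonormality,
\begin{equation}\label{eq:KK}
\|K\|_{\op}^2=\|KK^*\|_{\op}\le\sum_{j=0}^{J_n}w_j^{-2}\Big\|\sum_{s\in\mathcal T_j}Z_{j,s}^{\otimes2}\Big\|_{\op}.
\end{equation}

The stochastic Fubini theorem gives $Z_t=Y_t+\int_0^tZ_u'\,du$, where
\[
Y_t:=\int_0^t\iota(u)\sigma\,dW_u,\qquad Z_t':=\int_0^t\cS_0(t-u)\iota(u)\,\partial_x\sigma\,dW_u .
\]
For $t\le2$ we have $\E\|Z_t'\|^2\le2\theta\|\phi'\|^2$. Define $Y_{j,s}$ in the same way as $Z_{j,s}$. The norm of $Z_{j,s}-Y_{j,s}$ is bounded by the integral of $\|Z'\|$ over an interval of length at most $2\delta_j$. Hence
\[
\sum_{s\in\mathcal T_j}\E\|Z_{j,s}-Y_{j,s}\|^2\le C\theta\,2^j\delta_j^2\le4C\theta\,2^{-j}.
\]

For fixed $j$, the vectors $Y_{j,s}$ involve increments over intervals with disjoint interiors. They are thus independent and centred Gaussian. Each has a covariance that is a multiple of $\Pi$ by a factor of at most $\delta_j\theta/d$. The bound for Gaussian matrices yields
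\[
\E\Big\|\sum_{s\in\mathcal T_j}Y_{j,s}^{\otimes2}\Big\|_{\op}\le C\,\frac{\delta_j\theta}d\,(d+2^j)\le2C\theta\Big(2^{-j}+\frac1d\Big).
\]
Since $(g+h)^{\otimes2}\le2g^{\otimes2}+2h^{\otimes2}$, inserting the last two estimates into \eqref{eq:KK} proves \eqref{eq:Knorm}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
From now on $\iota(u)=\ind_{u\ge1/2}$. Choose
\[
w_j^2:=\frac{\epsilon^2}3\Big(\frac1{(j+1)^2}+\frac1{J_n+1}\Big)\quad(j\le J_n),\qquad w_j:=0\quad(j>J_n),
\]
so that $\|\chi\|\le\epsilon$. As $\sum_{j\ge0}2^{-j}(j+1)^2=12$, estimate \eqref{eq:Knorm} becomes
\begin{equation}\label{eq:Klog}
\E\|K\|_{\op}^2\le\frac{3C_0\theta}{\epsilon^2}\Big(12+\frac{(J_n+1)^2}d\Big).
\end{equation}
Take $d=(J_n+1)^2$, and fix $\theta\in(0,\epsilon^2]$ with $39C_0\theta\epsilon^{-2}\le\epsilon^2/20$. By Markov's inequality and $\Prob[\tau>1/2]=e^{-3}<1/20$, the event
\[
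E:=\{\tau\le1/2\}\cap\{\|K\|_{\op}\le\epsilon\}
\]
has probability at least $9/10$.

On the space that carries $W$ and $\tau$, consider
\[
f_t^0:=\ind_{\tau\le t\wedge1/2}(I+K)\cS_0(t)\chi,\qquad
f_t^1:=\ind_{\tau\le t\wedge1/2}\,\cS_0(t)\chi+Z_t .
\]
By \eqref{eq:onejump}, $f^1$ follows the model $(0,\sigma,\chi)$, in which $\cQ=\sigma^2/2$. The operator $K$ is independent of $\tau$. Conditionally on $K$, the process $f^0$ therefore follows the model $(K,0,\chi)$, in which $\cQ=0$.

On $\{\tau\le1/2\}$ the two samples coincide. For $t_i\ge\tau$ this is \eqref{eq:imitation}, and for $t_i<\tau$ both processes vanish. Put
\[
\varrho:=\tfrac14\|\sigma^2\|_{\HS}=\frac\theta{4\sqrt d}.
\]
On $E$, the triangle inequality gives $\|\hat\cQ_n(f^0)\|_{\HS}\ge\varrho$ or $\|\hat\cQ_n(f^1)-\sigma^2/2\|_{\HS}\ge\varrho$. Conditioning on $K$ in the first case, we obtain
\begin{equation}\label{eq:twopoint}
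\frac9{10}\le2\sup_{\mathfrak J(\epsilon)}\Prob\big[\|\hat\cQ_n-\cQ\|_{\HS}\ge\varrho\big].
\end{equation}
Finally, $\varrho=\theta/(4(J_n+1))\ge c/\log n$.\qed

\subsection{Proof of Theorem \ref{thm:fixed}}
Keep the constant $\theta$ of the preceding proof. Choose integers $1\le k_1<k_2<\dots$ such that $n_m:=2^{k_m}$ satisfies $\eta_{n_m}\le\theta2^{-3m/2}/12$. For these sample sizes $b=1$, so the spikes $\chi_j$ in \eqref{eq:chi} do not depend on $m$. Let
\[
w_j^2:=\frac{\epsilon^2}3\Big(\frac1{(j+1)^2}+\sum_{m:\,k_m\ge j}\frac{2^{-m}}{k_m+1}\Big),\qquad j\ge0 .
\]
Again $\|\chi\|\le\epsilon$.

Put $d_m:=2^m(k_m+1)^2$ and $\theta_m:=2^{-m}\theta$. Let $\Pi_m$ be projections of rank $d_m$ that belong to disjoint sets of the $\phi_l$. Apply Proposition \ref{prop:imitation} with $(n_m,\Pi_m,\theta_m)$ and call the resulting objects $\sigma_m$, $Z^m$ and $K_m$. The pairs $(Z^m,K_m)$ are independent, and
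\begin{equation}\label{eq:blocks}
\E\|K_m\|_{\op}^2\le\frac{39C_0\theta_m}{\epsilon^2},\qquad
\frac14\|\sigma_m^2\|_{\HS}=\frac{\theta2^{-3m/2}}{4(k_m+1)}\ge\frac{\eta_{n_m}}{\log n_m}.
\end{equation}
The ranges of the $K_m$ are mutually orthogonal. Almost surely, every subseries of $\sum_mK_m$ therefore converges in operator norm and has squared norm at most $\sum_m\|K_m\|_{\op}^2$. The event
\[
E:=\{\tau\le1/2\}\cap\Big\{\sum_m\|K_m\|_{\op}^2\le\epsilon^2\Big\}
\]
has probability at least $9/10$.

Let $(\omega_m)$ be independent fair $\{0,1\}$-valued variables, independent of $(W,\tau)$. Set
\begin{gather*}
K:=\sum_m(1-\omega_m)K_m,\qquad\sigma:=\sum_m\omega_m\sigma_m,\\
f_t:=\ind_{\tau\le t\wedge1/2}(I+K)\cS_0(t)\chi+\sum_m\omega_mZ_t^m .
\end{gather*}
Let $\mathcal G$ be generated by all $\omega_m$ and all $(1-\omega_m)K_m$. Given $\mathcal G$, the time $\tau$ and the processes $Z^m$ with $\omega_m=1$ keep their joint law. Thus $f$ follows the model $(K,\sigma,\chi)$ conditionally on $\mathcal G$. This model lies in $\mathfrak J(\epsilon)$ on the $\mathcal G$-measurable event $\{\|K\|_{\op}\le\epsilon\}$, which contains $E$.

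The event $E$ does not involve the variables $\omega_m$. On $E$, flipping $\omega_m$ leaves the sample at frequency $n_m$ unchanged by \eqref{eq:imitation}, while it changes $\sigma^2/2$ by $\pm\sigma_m^2/2$. By \eqref{eq:blocks}, at least one of the two values of $\omega_m$ leads to the event
\[
E_m:=\Big\{\|\hat\cQ_{n_m}(f)-\sigma^2/2\|_{\HS}\ge\frac{\eta_{n_m}}{\log n_m}\Big\}.
\]
Hence $\Prob[E\cap E_m]\ge9/20$ for every $m$. The reverse Fatou lemma gives
\[
\E\Big[\ind_{\|K\|_{\op}\le\epsilon}\,\limsup_{m\to\infty}\Prob[E_m\mid\mathcal G]\Big]\ge\frac9{20}.
\]
With positive probability, the realization of $(K,\sigma,\chi)$ therefore has the asserted property.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We exhibit a decomposition $\bD^*$ whose expected cost is bounded and for which $\Gamma(\bD^*)$ is close to $\cQ$. Lemma \ref{lem:compare} then applies. Steps 1 to 5 are valid for any $J$ and $a$ with $3\ell\le n$ and $p\ge r$, and their constants $C$ depend only on $L$, $r$ and $a$. We write $T:=\cS(\Delta_n)$ and $\delta:=\ell\Delta_n$, and we use $J\le\ell$ without further mention.

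\smallskip\noindent\emph{Step 1: The decomposition.}
For a polynomial $\pi$ define the kernel
\[
G_\pi(s):=\ind_{s>0}\sum_{l:\,t_l\ge s}\pi_l\,\cS(t_l-s).
\]
The formula for the mild solution gives $\pi[f]_k=\pi(T)f_{t_k}+\int G_\pi(s-t_k)\,dX_s$. Put
\begin{gather*}
\Theta_j:=T^\ell\psi_j(T),\qquad P_j:=G_{\psi_j^2},\\
R_j(s):=\ind_{0<s\le\delta}\big(\psi_j(T)\cS(\delta-s)-T^\ell G_{\psi_j}(s)\big)\psi_j(T).
\end{gather*}
Both $y_{jk}$ and $\Theta_jz_{jk}$ depend on $f_{t_k}$ through the term $T^\ell\psi_j(T)^2f_{t_k}$. This term cancels, and since $\deg\psi_j<\ell$ we are left with
\begin{equation}\label{eq:residual}
y_{jk}-\Theta_jz_{jk}=\int_{t_k}^{t_{k+3\ell}}\big(P_j(s-t_{k+\ell})+R_j(s-t_k)\big)\,dX_s .
\end{equation}
We define
\[
u_{jk}:=\int P_j(s-t_{k+\ell})\sigma_s\,dW_s,\qquad v_{jk}^W:=\int R_j(s-t_k)\sigma_s\,dW_s .
\]
Let $v_{jk}^D$ be the contribution of the drift and the compensated jumps to \eqref{eq:residual}. Then $\bD^*:=(\Theta,u,v^W+v^D)$ is a decomposition.

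The coefficients of $\psi_j$ have sum $0$ and absolute sum $2$. Hence $\|P_j\|_{\op}$, $\|R_j\|_{\op}$ and $|g_{jl}|$ are bounded by $C$. The kernel $P_j$ vanishes outside $(0,2^{j+2}\Delta_n]\subset(0,2\delta]$. Assumption \ref{as:main}(iii) yields
\begin{equation}\label{eq:kernels}
\|R_j(s')\Sigma_s\|_{\HS}\le C\delta^\gamma,\qquad
\|(P_j(s')-g_{jl}I)\Sigma_s\|_{\HS}\le C\delta^\gamma
\end{equation}
for all $l\ge1$ and $s'\in(t_{l-1},t_l]$.

We also need a lower bound for $\kappa_j$. Write $m=2^j$. Counted from the highest degree, the first $m$ coefficients of $\psi_j^2$ are $1/m^2,2/m^2,\dots,m/m^2$. Therefore
\begin{equation}\label{eq:kappa}
\kappa_j\ge\sum_{i=1}^m\Big(\frac{i^2}{2m^2}\Big)^2\ge\frac{2^j}{20}.
\end{equation}

\smallskip\noindent\emph{Step 2: The covariation of $\bD^*$.}
By Lemma \ref{lem:overlap}(ii), \eqref{eq:kernels} and \eqref{eq:kappa},
\[
\E\Big\|\frac1{\kappa_j}\sum_ku_{jk}^{\otimes2}-\int_0^1\mu_j(s)\Sigma_s\,ds\Big\|_{\HS}\le C\ell^{3/2}\Delta_n^{1/2}+Cn\delta^{1+\gamma}.
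\]
Here $\mu_j(s):=\kappa_j^{-1}\sum_kg_{j,i-k-\ell}^2$ for $s\in(t_{i-1},t_i]$, and $g_{jl}=0$ unless $1\le l\le2\ell$. By the definition of $\kappa_j$, we have $0\le\mu_j\le1$ everywhere and $\mu_j=1$ on $[3\delta,1-3\delta]$. Since $\gamma\le1/2$, it follows that
\begin{equation}\label{eq:oracle}
\E\|\Gamma(\bD^*)-\cQ\|_{\HS}\le C\ell^{3/2}\Delta_n^\gamma .
\end{equation}

\smallskip\noindent\emph{Step 3: The correlations $M_j$.}
The regressor $z_{jk}$ is $\cF_{t_{k+\ell}}$-measurable. Given this $\sigma$-field, $u_{jk}$ is centred and has second moment at most $C2^j\Delta_n$. It becomes measurable $2^{j+2}$ sampling steps later. Lemma \ref{lem:overlap}(i) and \eqref{eq:kappa} give
\begin{equation}\label{eq:M}
\E\|M_j\|_{\HS}^2\le\frac{C4^j\Delta_n}{\kappa_j^2}\sum_k\E\|z_{jk}\|^2\le C\Delta_n\sum_k\E\|z_{jk}\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: The size of $u$.}
The BDG inequality gives $\E\|u_{jk}\|^q\le C\delta^{q/2}$. By Jensen's inequality and $2/q=1-2a$,
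\begin{equation}\label{eq:u}
\E|u|_q^2\le C(Jn)^{2/q}\delta\le C\ell^2n^{-2a}.
\end{equation}

\smallskip\noindent\emph{Step 5: Drift and jumps.}
We claim that
\begin{equation}\label{eq:jumpmoments}
\E\big[\|v_{jk}^D\|^s\,\big|\,\cF_{t_k}\big]\le C\delta,\qquad s\in[r,4].
\end{equation}
As $x^s\le x^r+x^4$ for $x\ge0$, it suffices to treat $s=r$ and $s=4$. The drift contributes a term of norm at most $C\delta$. The jumps contribute the terminal value of a martingale whose quadratic variation is at most $CV$, where
\[
V:=\sum_{t_k<t\le t_{k+3\ell}}\|X_t-X_{t-}\|^2 .
\]
By subadditivity, $V^{r/2}$ is bounded by the corresponding sum of $r$-th powers. Hence $\E[V^{r/2}\mid\cF_{t_k}]\le3L\delta$. The compensator of $V$ is at most $C\delta$. The compensated sum has conditional variance at most $C\delta$, because $\int\|\xi_t\|^4\,dF\le C$. Hence $\E[V^2\mid\cF_{t_k}]\le C\delta$. Applying the BDG inequality on an arbitrary event in $\cF_{t_k}$ proves \eqref{eq:jumpmoments}.

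Both $p$ and $2p$ lie in $[r,4]$. So $\E[\|v_{jk}^D\|^p\|v_{jk'}^D\|^p]$ is at most $C\delta^2$ if $|k-k'|\ge3\ell$, and at most $C\delta$ in any case. This gives
\[
\E\Big(\sum_k\|v_{jk}^D\|^p\Big)^2\le C(n^2\delta^2+n\ell\delta)=2C\ell^2 .
\]
Since $[v^D]_p^2\le1+(\sum_{j,k}\|v_{jk}^D\|^p)^2$, we conclude that
\begin{equation}\label{eq:vD}
\E\big([v^D]_p^2\big)\le C\ell^4 .
\end{equation}

\smallskip\noindent\emph{Step 6: Brownian input during the delay.}
H\"older's inequality gives
\begin{equation}\label{eq:vW}
[v^W]_p^2\le(Jn)^{2a}\Big\|\sum_{j,k}(v_{jk}^W)^{\otimes2}\Big\|_{\op}.
\end{equation}
By Lemma \ref{lem:overlap}(ii) and \eqref{eq:kernels}, the operator on the right has expected Hilbert--Schmidt norm at most $CJ\ell^{3/2}\Delta_n^\gamma$. If $2a\le\gamma$, it follows that $\E([v^W]_p^2)\le C\ell^4$.

\smallskip\noindent\emph{Step 7: Conclusion.}
The parameters of the theorem satisfy $J\ge1$, $3\ell\le n$, $p\ge r$, $2a\le\gamma$ and $\ell^4\le n^a$. By Lemma \ref{lem:square}(ii), the first term of $\Lambda(\bD^*)$ is at most $8L^4$. Assumption \ref{as:main} implies $\sup_t\E\|f_t\|^2\le C$. We combine \eqref{eq:M} with Lemma \ref{lem:square}(i), applied to the data extended by zero, and find
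\[
\sum_j\E\|M_j\|_{\HS}^2\le C\Delta_n\sum_{k=0}^n\E\|f_{t_k}\|^2\le C .
\]
By Steps 4 to 6, the last two terms of $\Lambda(\bD^*)$ have expectation at most $C\ell^4n^{-a}\le C$. Thus $\E\Lambda(\bD^*)\le C$. Since $\Lambda(\hat\bD)\le\Lambda(\bD^*)+1$, Lemma \ref{lem:compare} and \eqref{eq:oracle} yield
\[
\E\|\hat\cQ_n-\cQ\|_{\HS}\le\frac CJ+C\ell^{3/2}\Delta_n^\gamma\le\frac CJ+Cn^{-a}.
\]
The right-hand side is at most $C/\log n$.\qed

\subsection{Proof of Theorem \ref{thm:beta}}
For the lower bound take $w_j=w_02^{-j\beta}$ for all $j\ge0$. For $t\le1$,
\[
\|(\cS_0(t)-I)\chi\|^2=2\sum_{j\ge0}w_j^2\min(1,t/\delta_j)\le C_\beta w_0^2\,t^{2\beta},
\]
because $0<\beta<1/2$. For a small $w_0=w_0(\epsilon,\beta)$, the curve $\chi$ thus meets the requirements of $\mathfrak J_\beta(\epsilon)$. With $d=\lceil n^{2\beta}\rceil$, the right-hand side of \eqref{eq:Knorm} is at most $C(\epsilon,\beta)\theta$. Fix $\theta\in(0,\epsilon^2]$ so that this is at most $\epsilon^2/20$. The argument for \eqref{eq:twopoint} now applies with $\mathfrak J_\beta(\epsilon)$ in place of $\mathfrak J(\epsilon)$, and $\varrho=\theta/(4\sqrt d)\ge c\Delta_n^\beta$.

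For the upper bound we use Steps 1 to 5 of Section \ref{app:upper} with $\ell=2$, $\gamma=a=\beta$ and $r=1$. Applying $T-I$ to the formula for the mild solution and using Assumption \ref{as:beta}, we get $\E\|(T-I)f_t\|^2\le C\Delta_n^{2\beta}$. Hence
\[
\E\|z_{0k}\|^2=\E\|f_{t_{k+1}}-f_{t_k}\|^2\le C\Delta_n^{2\beta}.
\]
By \eqref{eq:M}, \eqref{eq:u} and \eqref{eq:vD}, the variables $A^2\|M_0\|_{\HS}^2$, $A^2|u|_q^2$ and $[v^D]_p^2$ have bounded expectations.

Since $\|\psi_0(T)\sigma_s\|_{\HS}\le L\Delta_n^\beta$, we have $\E\|v_{0k}^W\|^2\le C\Delta_n^{1+2\beta}$. Bounding the operator norm in \eqref{eq:vW} by the trace gives $\E([v^W]_p^2)\le C$. Together with Lemma \ref{lem:square}(ii), this shows that $\E\Lambda(\bD^*)\le C$. Lemma \ref{lem:compare} and \eqref{eq:oracle} now bound the risk by $C/A+C\Delta_n^\beta=2C\Delta_n^\beta$.\qed

\subsection{Proof of Theorem \ref{thm:pca}}
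Let $\hat P_n$ project onto $d_n$ leading eigenvectors of the estimator of Theorem \ref{thm:upper}, and let $P$ do the same for $\cQ$. Since $\tr(\hat P_n\hat\cQ_n)\ge\tr(P\hat\cQ_n)$,
\begin{equation}\label{eq:excess}
\mathcal E(\hat P_n)\le\tr\big((P-\hat P_n)(\cQ-\hat\cQ_n)\big)\le\sqrt{2d_n}\,\|\hat\cQ_n-\cQ\|_{\HS}.
\end{equation}
The expected excess is therefore at most $C\sqrt{d_n}/\log n$, which proves sufficiency.

For necessity, pass to a subsequence along which $(J_n+1)^2/d_n$ is bounded. Fix $\epsilon$ with $\mathfrak J(\epsilon)\subset\mathfrak M$ and take the curve $\chi$ of Section \ref{app:lower}. Let $\Pi_1$ and $\Pi_2$ have rank $d_n$ and belong to disjoint sets of the $\phi_l$. Proposition \ref{prop:imitation} gives $\sigma_m$, $Z^m$ and $K_m$ for $m=1,2$. By \eqref{eq:Klog} there is $\theta\in(0,\epsilon^2]$, independent of $n$, for which the event
\[
E:=\{\tau\le1/2,\ \|K_1\|_{\op}\le\epsilon,\ \|K_2\|_{\op}\le\epsilon\}
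\]
has probability at least $17/20$.

Consider the processes \eqref{eq:onejump} with parameters $(K_2,\sigma_1,\chi)$ and $(K_1,\sigma_2,\chi)$. In each of them the random operator is independent of $\tau$ and of the driving Brownian noise. Each therefore follows a one-jump model conditionally on that operator. On $E$ both have the sample
\[
\ind_{\tau\le t_i}\,\cS_0(t_i)\chi+Z_{t_i}^1+Z_{t_i}^2,\qquad i=0,\dots,n,
\]
and so they produce the same $\hat P_n$. The two covariations are $\theta\Pi_m/(2d_n)$, $m=1,2$. On $E$ the two excesses thus add up to
\[
\theta-\frac\theta{2d_n}\tr\big(\hat P_n(\Pi_1+\Pi_2)\big)\ge\frac\theta2 .
\]
It follows that the supremum of $\E\,\mathcal E(\hat P_n)$ over those of these models that lie in $\mathfrak J(\epsilon)$ is at least $17\theta/80$. This exceeds $\theta/5=\frac25\tr\cQ$.\qed

\section{Auxiliary Technical Results}\label{app:aux}

The first lemma says that all decompositions of moderate cost propose nearly the same covariation.

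\begin{lemma}\label{lem:compare}
Any two decompositions $\bD$ and $\bD'$ of the same data satisfy
\[
\|\Gamma(\bD)-\Gamma(\bD')\|_{\HS}\le\frac{C_q}{AJ}\big(\Lambda(\bD)+\Lambda(\bD')\big),
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Put $\bar\Lambda:=\Lambda(\bD)+\Lambda(\bD')$. For vectors $u,u'$ we have
\[
u^{\otimes2}-u'^{\otimes2}=u\otimes(u-u')-\big(u'\otimes(u'-u)\big)^*.
\]
By symmetry it suffices to bound the Hilbert--Schmidt norm of
\begin{equation}\label{eq:split}
\sum_{j,k}\frac1{\kappa_j}\,u_{jk}\otimes(u_{jk}-u_{jk}')=\sum_j(\Theta_j'-\Theta_j)M_j+\sum_{j,k}\frac1{\kappa_j}\,u_{jk}\otimes(v_{jk}'-v_{jk})
\end{equation}
by $C_q\bar\Lambda/A$.

The map $(h_j)\mapsto\sum_j\Theta_jh_j$ from $H^J$ to $H$ has norm $\|\sum_j\Theta_j\Theta_j^*\|_{\op}^{1/2}$, and likewise for $\Theta'$. The first sum on the right of \eqref{eq:split} therefore has Hilbert--Schmidt norm at most
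\[
2\bar\Lambda^{1/2}\Big(\sum_j\|M_j\|_{\HS}^2\Big)^{1/2}\le\frac{2\bar\Lambda}A .
\]

Call the second sum $R$. H\"older's inequality and \eqref{eq:kappa} give
\[
\|Rh\|\le20\,[v'-v]_p\Big(\sum_{j,k}|\langle u_{jk},h\rangle|^q\Big)^{1/q},\qquad h\in H.
\]
Let $h$ be a standard Gaussian vector in the finite-dimensional span of the $u_{jk}$. The mean of $\|Rh\|^2$ is then $\|R\|_{\HS}^2$. As $q\ge2$, Jensen's inequality yields
\[
\|R\|_{\HS}\le C_q\,[v'-v]_p\,|u|_q\le C_q\cdot2(B\bar\Lambda)^{1/2}\Big(\frac{\bar\Lambda}{A^2B}\Big)^{1/2}=\frac{2C_q\bar\Lambda}A .\qedhere
\]
\end{proof}

The next lemma is the reason why the cost of $\bD^*$ does not grow with the number of scales. Its second part uses the delay $\ell$.

\begin{lemma}\label{lem:square}\leavevmode
\begin{itemize}
\item[(i)] Every $x\in\ell^2(\mathbb N_0;H)$ satisfies $\sum_{j\ge0}\sum_{k\ge0}\|\psi_j[x]_k\|^2\le4\sum_{k\ge0}\|x_k\|^2$.
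\item[(ii)] Let $\ell=2^J$ and suppose that $\|T^k\|_{\op}\le L$ for $0\le k\le2\ell$. Then $\Theta_j:=T^\ell\psi_j(T)$ satisfies $\|\sum_{j<J}\Theta_j\Theta_j^*\|_{\op}\le8L^4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The shift $(Ux)_k:=x_{k+1}$ is a contraction on $\ell^2(\mathbb N_0;H)$. Put $x^j:=2^{-j}\sum_{l<2^j}U^lx$. Then $\psi_j[x]=(I-U^{2^j})x^j$ and $2x^{j+1}=(I+U^{2^j})x^j$. The parallelogram law gives
\[
\|\psi_j[x]\|^2+4\|x^{j+1}\|^2\le4\|x^j\|^2,
\]
and the sum over $j$ telescopes.

(ii) Fix $h\in H$ and let $x_k:=\ind_{k<2\ell}\,(T^*)^kh$. For $j<J$ and $k<\ell$ we have $\psi_j[x]_k=(T^*)^k\psi_j(T^*)h$, because $\deg\psi_j<\ell$. Hence $\Theta_j^*h=(T^*)^{\ell-k}\psi_j[x]_k$. We average over $k<\ell$ and use (i):
\[
\sum_{j<J}\|\Theta_j^*h\|^2\le\frac{L^2}\ell\sum_{j<J}\sum_{k<\ell}\|\psi_j[x]_k\|^2\le\frac{4L^2}\ell\cdot2\ell L^2\|h\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:overlap}\leavevmode
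\begin{itemize}
\item[(i)] Let $(\mathcal G_k)$ be a filtration and $m\ge1$. Let $Y_k$ be finitely many square-integrable Hilbert space-valued variables such that $Y_k$ is $\mathcal G_{k+m}$-measurable and $\E[Y_k\mid\mathcal G_k]=0$. Then $\E\|\sum_kY_k\|^2\le2m\sum_k\E\|Y_k\|^2$.
\item[(ii)] Let Assumption \ref{as:main} hold. For $0\le k\le n-3\ell$, let $G_k$ be a deterministic, strongly measurable operator-valued function that vanishes outside $(t_k,t_{k+3\ell}]$ and satisfies $\|G_k\|_{\op}\le C_1$. Then, with $C=C(C_1,L)$,
\[
\E\Big\|\sum_k\Big(\Big(\int G_k(s)\sigma_s\,dW_s\Big)^{\otimes2}-\int G_k(s)\Sigma_sG_k(s)^*\,ds\Big)\Big\|_{\HS}\le C\ell^{3/2}\Delta_n^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\E\langle Y_k,Y_{k'}\rangle=0$ for $|k-k'|\ge m$. Each remaining term is at most $(\E\|Y_k\|^2+\E\|Y_{k'}\|^2)/2$.

(ii) The $k$-th summand is $\cF_{t_{k+3\ell}}$-measurable, and by the It\^o isometry it is centred given $\cF_{t_k}$. By the BDG inequality its second moment is at most $C(\ell\Delta_n)^2$. Part (i) bounds the second moment of the sum by $C\ell n(\ell\Delta_n)^2=C\ell^3\Delta_n$.
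\end{proof}

\begin{lemma}\label{lem:measurable}
The decomposition $\hat\bD$ in \eqref{eq:estimator} can be chosen as a measurable function of the data.
\end{lemma}

\begin{proof}
A decomposition is determined by the data and the pair $(\Theta,u)$, and its cost \eqref{eq:cost} is jointly continuous in these variables. Let $\Pi$ be the orthogonal projection onto the span of the data. Replacing every $\Theta_j$ by $\Theta_j\Pi$ leaves $v$ unchanged and does not increase the cost. The infimum may therefore be taken over finite-rank operators, which form a separable set in operator norm. Hence it equals the infimum over one fixed dense sequence of pairs $(\Theta,u)$. We select the first member of this sequence whose cost exceeds the infimum by less than $1$.
\end{proof}

\end{document}
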